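# Short Convergence Proofs for Energy-Harvesting Distributed SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the convergence theorem of Güler and Yener for distributed learning with energy-harvesting devices. Their argument treats each round's participants as independent of the current model. When this holds, we prove their bound in a few lines, with its exact constants and fewer hypotheses. Their scheduler for deterministic energy arrivals does not have this property, and we show that the theorem as stated is false for it. We give two corrections for the unmodified algorithm. The first keeps the original hypotheses and enlarges one constant. The second recovers the original bound within a factor of 20, provided the gradients are bounded on a convex set containing the iterates and the optimum.

## I. Introduction

A device powered by ambient energy can take part in only some rounds of training. Güler and Yener [1] propose that it spend each unit of energy at a uniformly random time before the next unit arrives, and rescale its gradient to compensate. Their Theorem 1 bounds the expected loss of the resulting stochastic gradient descent (SGD) algorithm.

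The difficulty is that a device which transmits now must have been silent since its last energy arrival. Its participation is therefore correlated with the model. The proof sketch in [1], which is the only proof of the theorem that we know, overlooks this correlation.

Related analyses fall into two groups. The first assumes conditionally unbiased gradients and iterates a one-step inequality [2], [3]. We use this classical recursion as well. Our simplification is to identify the constant of [1] with the second moment of one scalar, the total weight of the participants. This replaces the variance decomposition and both double-sum estimates of [1].

The second group allows dependent participation. One method compares the model with its value at the start of a cycle [4], [5], and our first correction does the same. Another applies algorithmic stability [6] to sampling without replacement [7]–[9], and is the work closest to our second correction. The arguments of [7], [9] need nonexpansive gradient steps. Here, in contrast, a rescaled step can be too long for that, and the sample losses need not be convex. We therefore apply stability to an auxiliary incremental proximal sequence [10]. The stability of proximal steps is known (see, e.g., [11]), and our comparison of the two sequences adapts the monotonicity argument of [12].

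The theorem of [1] cannot be proved as stated, as Section V shows. Section IV proves it exactly for independent participation and in corrected form for the actual scheduler. No proof below relies on a result from the cited papers.

## II. System Model

### A. Training Setup

There are $N$ users with weights $p_i>0$ summing to one. The local loss $F_i:\mathbb R^d\to\mathbb R$ is the average of a differentiable sample loss over the finite dataset of user $i$. The global loss is $F=\sum_i p_iF_i$, with minimizer $w^*$.

Training starts from a fixed $w_0$ and runs for $T\ge1$ rounds. At round $t$, let $g_i^t$ be the gradient at the model $w_t$ of a fresh uniform sample of user $i$. Samples are independent of the participation schedule. We write $\mathbb E_t$ for expectation given the *entire* schedule and all samples before round $t$. Thus $\mathbb E_t\,g_i^t=\nabla F_i(w_t)$.

### B. Energy Profiles

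*1) Deterministic arrivals:* The arrival times of user $i$ are known and begin at time $0$. They divide time into *windows*, each running from one arrival until just before the next. The window containing $t$ has length $T_i^t$.

*2) Stochastic arrivals:* Under *binary* arrivals, user $i$ receives energy independently in each round with probability $\beta_i$, and we set $T_i^t=1/\beta_i$. Under *uniform* arrivals, it receives energy at one independent, uniformly random time in each consecutive window of length $T_i$, and we set $T_i^t=T_i$. Different users are independent.

As in [1], let $T_{i,\max}=\max\{T_i^1,\dots,T_i^T\}$. This also bounds $T_i^0$, which equals $1$ or $T_i^1$.

**Main Problem.** How much of the guarantee in [1] holds in this model, and how briefly can it be proved?

## III. Energy-Harvesting Distributed SGD

With deterministic arrivals, each user independently picks one uniformly random round in each window and participates then. With stochastic arrivals, it participates whenever energy arrives. Let $a_i^t=p_iT_i^t$ if user $i$ participates at round $t$, and $a_i^t=0$ otherwise. Both algorithms of [1] then read

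$$
w_{t+1}=w_t-\eta\sum_i a_i^tg_i^t. \tag{1}
$$

For fixed $t$, the weights $a_1^t,\dots,a_N^t$ are independent, with

$$
\mathbb E\,a_i^t=p_i,\qquad \operatorname{Var}a_i^t=p_i^2(T_i^t-1). \tag{2}
$$

We call such a schedule *memoryless* if its rounds are also independent of each other, as under binary arrivals. Deterministic and uniform arrivals instead give a *windowed* schedule, with exactly one participation per window.

## IV. Convergence Analysis

Throughout, each $F_i$ is $\mu$-strongly convex and $L$-smooth, as in [1]. We also retain its second moment bound.

**Assumption 1.** *(Second moment)* Almost surely, $\mathbb E_t\|g_i^t\|^2\le G^2$ for all $i$ and $t$.

In particular, $\|\nabla F_i(w_t)\|\le G$. The bound is imposed at the iterates, since on all of $\mathbb R^d$ it would contradict strong convexity [13]. Define $\rho=1-\eta\mu$, $\Delta_t=\mathbb E F(w_t)-F(w^*)$, and

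$$
C=\Big(1+\sum_i p_i^2(T_{i,\max}-1)\Big)G^2,\qquad
B_T(K)=\frac L\mu\Big(\rho^T\Delta_0+(1-\rho^T)\frac{\eta K}{2}\Big).
$$

Since $\sum_{i,j}p_ip_j=1$, Theorem 1 of [1] is exactly the assertion

$$
\Delta_T\le B_T(C) \tag{3}
$$

for deterministic arrivals and $\eta\le\min\{1/(2\mu),1/L\}$. Corollary 1 of [1] asserts the same for stochastic arrivals.

**Lemma 1.** *(Total weight)* Let $A_t=\sum_i a_i^t$. Then

$$
\mathbb E_t\|w_{t+1}-w_t\|^2\le\eta^2G^2A_t^2,\qquad G^2\,\mathbb E A_t^2\le C.
$$

*Proof.* Cauchy–Schwarz gives $\|\sum_i a_i^tg_i^t\|^2\le A_t\sum_i a_i^t\|g_i^t\|^2$, which yields the first bound. The second follows from $\mathbb EA_t^2=1+\sum_i\operatorname{Var}a_i^t$ and (2). ∎

**Theorem 1.** Let Assumption 1 hold and let $0<\eta\le1/\mu$.

(a) Every memoryless schedule satisfies $\Delta_T\le B_T(C)$.

(b) Every windowed schedule satisfies $\Delta_T\le B_T(C+M)$, where $M=4G^2\sum_i p_i(T_{i,\max}-1)$.

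**Remark 1.** Part (a) is (3) under the independence that [1] uses implicitly. Neither the variance assumption of [1] nor the condition $\eta\le1/L$ is needed.

*Proof.* Let $e_t=\mathbb E\|w_t-w^*\|^2$. Expanding (1) and using convexity and Lemma 1,

$$
\begin{aligned}
e_{t+1}&\le e_t-2\eta\sum_i\mathbb E\big[a_i^t\big(F_i(w_t)-F_i(w^*)\big)\big]+\eta^2C\\
&\le\rho e_t+\eta^2C-2\eta\sum_i\operatorname{Cov}\big(a_i^t,F_i(w_t)\big),
\end{aligned}\tag{4}
$$

where the second line uses $\mathbb Ea_i^t=p_i$ and $2\Delta_t\ge\mu e_t$.

(a) The covariances vanish, so $e_T\le\rho^Te_0+(1-\rho^T)\eta C/\mu$. The claim follows from $\Delta_T\le Le_T/2$ and $e_0\le2\Delta_0/\mu$.

(b) Fix $i$, and let $s$ be the start of its window containing $t$. Then $a_i^t$ is independent of $w_s$. Convexity and the gradient bounds at $w_s$ and $w_t$ give $|F_i(w_t)-F_i(w_s)|\le G\|w_t-w_s\|$. Hence, by Lemma 1,

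$$
\begin{aligned}
-\operatorname{Cov}\big(a_i^t,F_i(w_t)\big)
&=\mathbb E\big[(p_i-a_i^t)\big(F_i(w_t)-F_i(w_s)\big)\big]\\
&\le\eta G^2\sum_{k=s}^{t-1}\mathbb E\big[(p_i+a_i^t)A_k\big]
\le2\eta G^2p_i(T_{i,\max}-1).
\end{aligned}
$$

The last step holds because $a_i^ta_i^k=0$, so that $\mathbb E[a_i^tA_k]=p_i(1-p_i)$. Now (4) gives $e_{t+1}\le\rho e_t+\eta^2(C+M)$, and we conclude as in (a). ∎

With equal weights and windows of length $\tau$, we have $C=(1+(\tau-1)/N)G^2$, whereas $M=4(\tau-1)G^2$. Part (b) thus loses the benefit of having many users. We recover it by extending the gradient bound to a convex set.

**Assumption 2.** *(Convex region)* There is a closed convex set $\mathcal W$, containing $w^*$ and all possible values of $w_0,\dots,w_T$, on which $\|\nabla F_i\|\le G$ for every $i$.

**Theorem 2.** Let Assumptions 1 and 2 hold and let $0<\eta\le1/\mu$. Every windowed schedule satisfies

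$$
\Delta_T\le2B_T(10C)\le20B_T(C).
$$

*Proof.* Use the variable $\mu(w-w^*)/G$, multiply the losses by $\mu/G^2$, and replace $\eta$ by $\eta\mu$. This preserves (1) and the claim, so we may assume $w^*=0$ and $\mu=G=1$. Then $\|v\|\le\|\nabla F(v)\|\le1$ on $\mathcal W$.

Put $h_t=\eta A_t$ and $f_t=\eta\sum_i a_i^tF_i$. On $\mathcal W$, the function $f_t$ is $h_t$-strongly convex and $h_t$-Lipschitz. Starting from $u_0=w_0$ and $r_0=0$, define

$$
u_{t+1}=\arg\min_{v\in\mathcal W}\Big\{f_t(v)+\tfrac12\|v-u_t\|^2\Big\},\qquad
r_{t+1}=\min\Big\{4,\ \frac{r_t}{1+2h_t}+h_t^2\Big\}.
$$

Both sequences depend only on the schedule. For $v\in\mathcal W$, optimality of $u_{t+1}$ gives

$$
\langle u_t-u_{t+1}-\nabla f_t(u_{t+1}),\,v-u_{t+1}\rangle\le0. \tag{5}
$$

With $\delta_t=\|u_{t+1}-u_t\|$, this is equivalent to

$$
\|u_{t+1}-v\|^2\le\|u_t-v\|^2-\delta_t^2+2\langle\nabla f_t(u_{t+1}),v-u_{t+1}\rangle. \tag{6}
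$$

*1) Tracking.* We apply Lemma 1, then (6) at $v=w_t$ together with strong convexity:

$$
\begin{aligned}
\mathbb E_t\|w_{t+1}-u_{t+1}\|^2
&\le\|w_t-u_{t+1}\|^2-2\langle\nabla f_t(w_t),w_t-u_{t+1}\rangle+h_t^2\\
&\le\|w_t-u_t\|^2-\delta_t^2-2h_t\|w_t-u_{t+1}\|^2+h_t^2\\
&\le\frac{\|w_t-u_t\|^2}{1+2h_t}+h_t^2 .
\end{aligned}
$$

The last line uses the triangle inequality and $x^2+cy^2\ge\frac{c}{1+c}(x+y)^2$ for $c\ge0$. Squared distances in $\mathcal W$ are at most $4$, so induction gives $\mathbb E[\|w_t-u_t\|^2\mid\text{schedule}]\le r_t$. Therefore

$$
\mathbb E\|w_t\|^2\le2\,\mathbb EV_t,\qquad\text{where } V_t=\|u_t\|^2+r_t. \tag{7}
$$

*2) Descent.* By (6) at $v=0$, convexity, and the Lipschitz bound,

$$
\|u_{t+1}\|^2\le\|u_t\|^2-2\big(f_t(u_t)-f_t(0)\big)+2h_t\delta_t-\delta_t^2,
$$

and $2h_t\delta_t-\delta_t^2\le h_t^2$. Also $r_{t+1}\le(1-h_t)r_t+3h_t^2$, because $r_t\le4$ and $1/(1+2h)\le1-h+h^2/2$ for $h\ge0$. Adding the two bounds,

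$$
V_{t+1}\le V_t-\eta\sum_i a_i^tX_i+4h_t^2,\qquad X_i=2\big(F_i(u_t)-F_i(0)\big)+r_t. \tag{8}
$$

Strong convexity gives $\sum_i p_iX_i\ge V_t$.

*3) Deletion.* Fix $i$ and $t$, and let $s$ be the start of the window of user $i$ containing $t$. Replace $a_i^s,\dots,a_i^{t-1}$ by zero, and mark the resulting quantities with primes. Let $\theta=\sum_{k<t}(h_k-h_k')$, so that $\mathbb E\theta\le\eta p_i(T_{i,\max}-1)$.

For $k<t$, put $z=u_{k+1}-u_{k+1}'$. Add (5) for the two schedules, testing each at the other's minimizer. Monotonicity of $\nabla f_k'$ gives

$$
\|z\|^2\le\langle u_k-u_k'-\nabla(f_k-f_k')(u_{k+1}),z\rangle
\le\big(\|u_k-u_k'\|+h_k-h_k'\big)\|z\|.
$$

Hence $\|u_t-u_t'\|\le\theta$.

The recursion for $r$ is unchanged if $h^2$ is replaced by the $4$-Lipschitz function $\min\{h^2,4\}$. Since $h_k'\le h_k$, it follows that

$$
r_{k+1}-r_{k+1}'\le\max\{r_k-r_k',0\}+4(h_k-h_k').
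$$

Hence $r_t-r_t'\le4\theta$, and altogether $X_i'\ge X_i-6\theta$.

If $a_i^t\ne0$, nothing was deleted and $X_i'=X_i$. Moreover, $X_i'$ is independent of $a_i^t$, since it depends only on the other users and on earlier windows of user $i$. Consequently,

$$
\mathbb E[a_i^tX_i]=p_i\,\mathbb EX_i'\ge p_i\,\mathbb EX_i-6\eta p_i^2(T_{i,\max}-1).
$$

Substituting into (8) and using $\mathbb Eh_t^2\le\eta^2C$ gives $\mathbb EV_{t+1}\le\rho\,\mathbb EV_t+10\eta^2C$. Iterating from $V_0=\|w_0\|^2$ and applying (7), we obtain $\Delta_T\le2B_T(10C)$ as in Theorem 1(a). ∎

**Corollary 1.** Under the hypotheses of [1], the bound (3) holds for binary arrivals. For deterministic and uniform arrivals it holds with $C+M$ in place of $C$ and, under Assumption 2, with its right side multiplied by 20.

## V. A Counterexample

Consider one user with dataset $\{-1,+1\}$, a scalar model, and sample loss

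$$
l(w,x)=\frac{w^2}{2}+x\Big(w-\frac{w^3}{3}\Big).
$$

Then $F(w)=w^2/2$, $\mu=L=1$, and $w^*=0$. Let energy arrive every $\tau\ge2$ rounds, let $w_0=0$, and choose any $\eta>0$ with $\gamma=\eta\tau\le1$. Since $\eta\le1/2$, this learning rate is admissible in [1].

A participation maps $w$ to $(1-\gamma)w-\gamma x(1-w^2)$, so the iterates never leave $[-1,1]$. On this interval the stochastic gradient has second moment $w^2+(1-w^2)^2\le1$, and hence variance at most $1$. All hypotheses of [1] therefore hold with $G=1$ and $C=\tau$, as does Assumption 2.

Exactly one update occurs in the first window, so $w_\tau=\pm\gamma$. By Bernoulli's inequality,

$$
\Delta_\tau=\frac{\gamma^2}{2}>\frac\gamma2\big(1-(1-\eta)^\tau\big)=B_\tau(C). \tag{9}
$$

This contradicts (3). For $\tau=2$ and $\eta=1/2$, the loss is $1/2$ and the claimed bound is $3/8$. Uniform arrivals produce the same schedule, so (3) fails for them too.

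The example also locates the error in [1]. That proof equates $\mathbb E[w_1a_1^1g_1^1]$ with $\mathbb E[w_1F'(w_1)]$. The first quantity is $0$, because the user can participate at round $1$ only if $w_1=0$. The second is $\gamma^2/\tau$.

**Remark 2.** For $\gamma=1$, the model alternates between $\pm1$ and $0$ at the ends of successive windows. Thus (3) fails at every odd multiple of $\tau$, where $\Delta_T=1/2>B_T(C)$. The ratio of the two sides of (9) then tends to $e/(e-1)$ as $\tau\to\infty$.

**Remark 3.** Convex sample losses do not restore (3). Take $l(w,x)=w^2/2+x\sin w$, $\tau=2$, and $\eta=1/2$. A participation maps $w$ to $-x\cos w\in[-1,1]$, and $w^2+\cos^2w\le1.3$ on this interval. With $G^2=1.3$, we get $\Delta_2=0.5>0.4875=B_2(C)$.

## VI. Conclusion

For memoryless participation, the bound of [1] follows from one scalar second moment and the classical SGD recursion. For the windowed scheduler it is false, but the same short proof applies with a larger constant. Under Assumption 2, the smallest universal factor that makes the original bound valid lies between $e/(e-1)$ and $20$. We have not determined this factor, whether Assumption 2 can be dropped from Theorem 2, or whether the limiting error bound $\eta LC/(2\mu)$ holds without an extra factor.
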